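# Computational Thresholds for Robust Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center receives $m$ linear measurements of a vector in $\mathbb R^n$ from each of $k$ sensors, and only an unknown fraction $\beta$ of the sensors is reliable. For Gaussian regression matrices of rate $\gamma=n/(km)$, the vector is identifiable once $\beta\ge(1+\gamma)/2$, whereas convex relaxation is guaranteed to find it for $\beta>(1+\sqrt\gamma)/2$. This paper examines how much of that gap is inherent when the unreliable data are arbitrary. A noise-stable polynomial-time solver is developed that lists all solutions whenever $\beta>4\gamma/(1+3\gamma)$ and $m$ exceeds a constant. It improves on the relaxation guarantee at every rate, and at low rates it needs no reliable majority. A lower bound against low-degree polynomials matches it for $\gamma\le1/3$ and $m\ll\sqrt k$. For $\gamma>1/3$ the bound covers instances with a unique solution, so $1/3$ is the rate at which identifiability and tractability separate. Finally, the threshold for detecting a consistent set of sensors is characterized at every rate and for polynomially growing $m$. It is governed by a moment problem that gains one moment each time $m$ grows by a factor $\sqrt k$.

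## I. Introduction

A sensor network can resolve a signal that none of its sensors determines alone, provided that the fusion center copes with sensors that fail or lie. Kekatos and Giannakis [1] formalized this task as *robust sensing* (RS): given $k$ under-determined linear subsystems, find a vector that satisfies as many of them as possible. They proved that RS is NP-hard. For Gaussian subsystems of rate $\gamma$, three values of the reliable fraction $\beta$ stand out:

(t1) Agreement among sensors is informative only for $\beta>\gamma$, since fewer sensors can always be fitted.

(t2) The solution is unique, whatever the other sensors report, for $\beta\ge(1+\gamma)/2$.

(t3) For $\beta>(1+\sqrt\gamma)/2$ and enough measurements per sensor, it is found by a second-order cone program (SOCP) that minimizes the sum of residual norms [1], [2].

The question left open is where efficient RS ends. If the errors are independent of the regression matrices, message passing approaches (t1) as the blocks grow [3]. For arbitrary errors and Gaussian matrices, (t3) appears to be the best published guarantee. List-decodable regression tolerates an unreliable majority [4]–[6], even with corrupted regressors, but its guarantees need many more equations than unknowns. The known computational lower bounds for robust regression, such as [7], [8], concern independent scalar samples and do not locate a threshold at fixed rate.

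The first contribution is a polynomial-time solver for $\beta>4\gamma/(1+3\gamma)$ and constant block length (Section III). It exploits a matrix built from the *directions* of the residuals. Either the estimation error correlates with the subgradient of the SOCP cost, or it correlates with one of boundedly many eigenvectors of this matrix. Refining a list of candidates iteratively is an idea also used in [6].

The second contribution is a lower bound (Sections IV-A and IV-B). For $m\ll\sqrt k$ and $\gamma<\beta<\beta_2(\gamma)$, where

$$
\beta_2(\gamma):=\begin{cases}\dfrac{4\gamma}{1+3\gamma},&\gamma\le1/3,\\[2mm] \dfrac12\Big(1+\sqrt{\tfrac{4\gamma-1}{3}}\Big),&\gamma\ge1/3,\end{cases}\tag{1}
$$

there are solvable instances that low-degree polynomials cannot distinguish from pure noise. The regression matrix in these instances is exactly Gaussian. The construction draws on quiet planting [9], on moment matching [10], and on spectral moment problems [11]. Orthogonal invariance has been used for low-degree bounds in [12].

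The third contribution is a matching detection algorithm at every rate (Section IV-C). For $k^{(\ell-2)/2}\log^2(km)\ll m\ll k^{(\ell-1)/2}$, both bounds are decided by the same problem on $\ell$ moments. Its boundary is (1) for $\ell=2$, and it is exactly (t3) for $\ell=1$.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The $i$-th block of length $m$ of a vector $v$ is $v_i$. Subscripting by a set of sensors retains their rows. The values of the positive constants $c,C$ may change from line to line.

## II. Preliminaries and Problem Statement

Sensor $i$ supplies $b_i\in\mathbb R^m$ and $A_i\in\mathbb R^{m\times n}$. Stacking gives $b\in\mathbb R^N$ and $A\in\mathbb R^{N\times n}$, where $N:=km$ and $\gamma:=n/N<1$. The entries of $A$ are independent $\mathcal N(0,1/m)$. Let $P$ be the orthogonal projection onto $\operatorname{range}(A)$, and let $P^\perp:=I-P$. A set $\mathcal S$ of sensors is *consistent* if $b_{\mathcal S}=A_{\mathcal S}x$ for some $x$.

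**Problem Statement 1 (Recovery).** Given $(A,b)$, output a short list that contains every $x_0$ satisfying at least $\beta k$ subsystems. With high probability over $A$, this must succeed for all $b$ simultaneously.

**Problem Statement 2 (Detection).** Distinguish data having a consistent set of $\beta k$ sensors from data drawn from the law $\mathbb P_0$, under which $b\sim\mathcal N(0,I_N)$ is independent of $A$.

For $\beta>\gamma$, almost surely no such set exists under $\mathbb P_0$. Any recovery algorithm therefore solves the detection problem.

Hardness is measured by the low-degree criterion [14]. A law $\mathbb P_1$ is *indistinguishable at degree $D$* if

$$|\mathbb E_1f-\mathbb E_0f|=o\big(\sqrt{\operatorname{Var}_0f}\big)$$

uniformly over polynomials $f(A,b)$ of degree at most $D$. This is an unconditional statement about polynomial tests. For general algorithms it is evidence and not a proof, and the criterion has exceptions [15].

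| $\gamma$ | Identifiability (t2) | SOCP (t3) | Solver of Section III | Lower bound $\beta_2$ |
|---|---|---|---|---|
| 0.10 | 0.550 | 0.658 | 0.308 | 0.308 |
| 0.25 | 0.625 | 0.750 | 0.571 | 0.571 |
| 1/3 | 0.667 | 0.789 | 0.667 | 0.667 |
| 0.60 | 0.800 | 0.887 | 0.857 | 0.842 |

*Table I. Thresholds on the reliable fraction $\beta$.*

## III. A Spectral RS Solver

SOCPs and symmetric eigendecompositions are treated as exact polynomial-time primitives.

### A. Conditions on the Regression Matrix

For unit vectors $u_1,\dots,u_k\in\mathbb R^m$, define

$$
g(u):=\frac1k\sum_iA_i^Tu_i,\qquad H(u):=\frac1k\sum_iA_i^T(u_iu_i^T-\gamma I)A_i .
$$

**Lemma 1.** *For every $\eta\in(0,1)$ there are $m_0,L,c$, depending only on $\eta$, such that for $m\ge m_0$ the following hold with probability at least $1-2e^{-cN}$:*

*(a1) $\frac1k\sum_i(\|A_ih\|-\|h\|)^2\le(\gamma+\eta)\|h\|^2$ for all $h$.*

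*(a2) For all $u$, at most $L$ eigenvalues of $H(u)$ exceed $\eta$.*

*Proof:* See the Appendix. ∎

For the rest of this section, fix $\varepsilon\in(0,1)$, put $\eta:=\varepsilon/50$, and assume (a1)–(a2). Consider any $b$, any $x_0$, and any $\mathcal S$ with

$$
\beta:=\frac{|\mathcal S|}k\ge\frac{4\gamma}{1+3\gamma}+\varepsilon .\tag{2}
$$

Write $e:=b-Ax_0$, and let $\nu:=\|e_{\mathcal S}\|/\sqrt k$ be the noise level of the reliable sensors. Condition (2) gives $1\ge\beta\ge\gamma+50\eta$, so (a1) implies $\|A\|\le2\sqrt k$.

### B. A Search Space of Bounded Dimension

Given a tentative solution $x$, let $r_i:=b_i-A_ix$ and $u_i:=r_i/\|r_i\|$, with $u_i$ an arbitrary unit vector if $r_i=0$. Let $V(x)$ be spanned by $g(u)$ and by the eigenvectors of $H(u)$ whose eigenvalues exceed $\eta$. Then $\dim V(x)\le L+1$.

**Lemma 2.** *Let $h:=x_0-x$. If $\nu\le\eta\|h\|$, the projection of $h$ onto $V(x)$ has norm at least $\eta\|h\|$.*

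*Proof:* Rescale so that $\|h\|=1$, and let $\zeta$ be the norm of the projection. Put $y_i:=\|A_ih\|$ and $z_i:=u_i^TA_ih$. Expanding both sides verifies that

$$
d_i^2:=(y_i-1-\gamma)^2+(z_i+2\gamma)^2=(1+\gamma)(y_i-1)^2+(z_i^2-\gamma y_i^2)+4\gamma z_i+\gamma+5\gamma^2 .
$$

Average over $i$. The average of $(y_i-1)^2$ is at most $\gamma+\eta$. That of $z_i^2-\gamma y_i^2$ is $h^THh\le\eta+4\zeta^2$, because $\|H\|\le4$. That of $z_i$ is $g^Th\le2\zeta$, because $\|g\|\le2$. Hence

$$
\frac2k\sum_id_i^2\le4\gamma(1+3\gamma)+6\eta+24\zeta .\tag{3}
$$

On the other hand, $A_ih=r_i-e_i$ gives $y_i-z_i\le2\|e_i\|$. Therefore

$$\sqrt2\,d_i\ge(z_i+2\gamma)-(y_i-1-\gamma)\ge1+3\gamma-2\|e_i\|.$$

The triangle inequality over $\mathcal S$ yields $(1+3\gamma)\sqrt\beta\le(\frac2k\sum_id_i^2)^{1/2}+2\nu$. The left side is at most 4, so by (2),

$$
\frac2k\sum_id_i^2\ge(1+3\gamma)^2\beta-16\nu\ge4\gamma(1+3\gamma)+34\eta .
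$$

Comparison with (3) gives $\zeta\ge\eta$. ∎

A step length is also needed. Put $q:=\lfloor\eta k\rfloor+1$ and $\kappa:=\eta/\sqrt{L+1}$. Let $\mathcal C(x)$ consist of $x$ and all points $x\pm\kappa2^j\rho\,v$, where:

- $v$ belongs to a chosen orthonormal basis of $V(x)$;
- $\rho$ is a residual norm $\|r_i\|$ whose rank in sorted order is a multiple of $q$;
- $j$ is an integer with $|j|\le\log_2(4/\eta)$.

The size of $\mathcal C(x)$ is bounded in terms of $\varepsilon$.

**Lemma 3.** *If $\nu\le\eta^2\|x_0-x\|$, some $x'\in\mathcal C(x)$ satisfies $\|x_0-x'\|^2\le(1-3\kappa^2/4)\|x_0-x\|^2$.*

*Proof:* Again take $\|h\|=1$. By (a1), at most $(\gamma+\eta)k/(1-2\eta)^2\le(\gamma+6\eta)k$ sensors have $y_i<2\eta$. At most $4\eta^2k$ have $y_i>1/\eta$, and at most $\eta^2k$ sensors of $\mathcal S$ have $\|e_i\|>\eta$. Thus more than $\eta k$ sensors, hence at least $q$, have $\|r_i\|\in[\eta,2/\eta]$.

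The residual norms in this interval have consecutive ranks, so one of them is an admissible $\rho$. Choose $j$ with $2^j\rho\in[1/2,1]$. By Lemma 2, some signed basis vector $v$ has $v^Th\ge\kappa$. For $t=\kappa2^j\rho\in[\kappa/2,\kappa]$,

$$\|h-tv\|^2\le1-2t\kappa+t^2\le1-3\kappa^2/4.\qquad∎$$

### C. The Solver and Its Performance

Choose $J$ with $(1-3\kappa^2/4)^{J/2}\le\eta^2$. Let $\mathcal C^J(x)$ be the set reached from $x$ by $J$ applications of $\mathcal C$. The solver calls the following routine on the set of all sensors.

> **Search**$(\mathcal W)$:
> 1. Find a minimizer $\hat x$ of $\sum_{i\in\mathcal W}\|b_i-A_ix\|$, and add it to the output list.
> 2. For each $x\in\mathcal C^J(\hat x)$, form $\mathcal W'$ by deleting from $\mathcal W$ the $q$ sensors with the largest $\|b_i-A_ix\|$. If $|\mathcal W'|\ge q$, call Search$(\mathcal W')$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $m_0,B,c$, depending only on $\varepsilon$, such that for $m\ge m_0$ the following holds with probability at least $1-2e^{-cN}$. For every $b$, the solver runs in polynomial time, uses at most $B$ SOCPs and eigendecompositions, and outputs at most $B$ vectors. For every $x_0$ and every $\mathcal S$ satisfying (2), some output obeys*

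$$
\|\hat x-x_0\|\le(50/\varepsilon)^4\,\|b_{\mathcal S}-A_{\mathcal S}x_0\|/\sqrt k .
$$

*In particular, the list contains every vector that satisfies all subsystems of such a set.*

*Proof:* Each level deletes $q>\eta k$ sensors, so the depth is at most $1/\eta$. The branching is bounded, which proves the complexity claims.

Call a node at depth $t$ *good* if at most $9\eta^2kt$ sensors of $\mathcal S$ are missing from its set $\mathcal W$. The root is good. At a good node, $\omega:=|\mathcal W|/k\ge\gamma+41\eta$. Let $R:=\|\hat x-x_0\|$ there. Since the tree is finite, it suffices to show that a good node with $\nu<\eta^4R$ has a good child.

Let $e^*$ be the $q$-th largest value of $\|e_i\|$ in $\mathcal W$, and let $\mathcal T$ index the $q-1$ largest. Put $y_i:=\|A_i(x_0-\hat x)\|$. Comparing the costs of $\hat x$ and $x_0$, and using the triangle inequality, gives

$$
\frac1k\Big(\sum_{i\in\mathcal W\setminus\mathcal T}y_i-\sum_{i\in\mathcal T}y_i\Big)\le\frac2k\sum_{i\in\mathcal W\setminus\mathcal T}\|e_i\|\le2e^*.
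$$

By (a1) and the Cauchy–Schwarz inequality, the left side is at least

$$\big(\omega-2\eta-\sqrt{\omega(\gamma+\eta)}\big)R\ge\big(\tfrac12(\omega-\gamma-\eta)-2\eta\big)R\ge18\eta R.$$

Hence $q$ sensors of $\mathcal W$ have $\|e_i\|\ge9\eta R$.

Lemma 3 applies as long as the distance to $x_0$ exceeds $\eta^2R$. So some $x\in\mathcal C^J(\hat x)$ has $\|x-x_0\|\le\eta^2R$. Define

$$\mathcal E:=\{i:\|A_i(x-x_0)\|>\eta R\},\qquad \mathcal E':=\{i\in\mathcal S:\|e_i\|>\eta R\}.$$

Then $|\mathcal E|\le4\eta^2k$ and $|\mathcal E'|\le\eta^2k$.

At $x$, at least $q-|\mathcal E|$ sensors of $\mathcal W$ have residual norm at least $8\eta R$. Those of $\mathcal S\setminus(\mathcal E\cup\mathcal E')$ have residual norm at most $2\eta R$, so at most $|\mathcal E|$ of them are deleted. Altogether $\mathcal S$ loses at most $2|\mathcal E|+|\mathcal E'|\le9\eta^2k$ sensors. More than $\eta k$ sensors remain, so the child is called, and it is good. ∎

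*Remark 1 (Comparison with (t2) and (t3)).* The identity $(1+\sqrt\gamma)(1+3\gamma)-8\gamma=(1-\sqrt\gamma)^2(1+3\sqrt\gamma)$ shows that Theorem 1 improves on (t3) for every $\gamma<1$. Also, $4\gamma/(1+3\gamma)<(1+\gamma)/2$ exactly when $\gamma<1/3$. At those rates, RS is solved efficiently throughout the identifiable region.

*Remark 2 (A single estimate in noise).* Suppose also that $2\beta-1\ge\gamma+\varepsilon$. Select the output with the smallest residual norm over its best $\beta k$ sensors. That norm is $O(\nu\sqrt k)$, and those sensors share a set $\mathcal T$ of at least $(\gamma+\varepsilon)k$ members with $\mathcal S$. By (a1), $\|A_{\mathcal T}h\|\ge(\sqrt{\gamma+\varepsilon}-\sqrt{\gamma+\eta})\sqrt k\,\|h\|$. The selected estimate therefore has error $O(\nu)$.

## IV. Limits of Efficient Sensing

In this section $0<\gamma<\beta<1$ are fixed rationals, and $k\to\infty$ with $\beta k$ and $\gamma N$ integers. Constants may depend on $\beta$, $\gamma$ and $\ell$.

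### A. A Moment Problem

For an orthogonal projection $\Pi$ of rank $\beta N$, let $T$ be the operator $P^\perp\Pi P^\perp$ on $\operatorname{null}(A^T)$. Let $\Pi_{\mathcal S}$ be the projection onto the coordinates of the sensors in $\mathcal S$. The eigenspace of $T$ at 1 is $\operatorname{null}(A^T)\cap\operatorname{range}(\Pi)$, whose orthogonal complement is $\operatorname{range}(A)+\operatorname{null}(\Pi)$. Thus, for $\Pi=\Pi_{\mathcal S}$,

$$
\mathcal S\text{ is consistent}\iff P^\perp b\text{ is orthogonal to the eigenspace of }T\text{ at }1.\tag{4}
$$

The matrices $P$ and $\Pi$ are asymptotically free, and the eigenvalue distribution of $T$ converges in probability to Wachter's law $\mu$ [16]. This law has mean $\beta$ and variance $\sigma^2:=(1-\gamma)\beta(1-\beta)$. It consists of an atom at 1, an atom at 0 if $\beta+\gamma<1$, and a positive density between

$$
t_\pm:=\Big(\sqrt{\beta\gamma}\pm\sqrt{(1-\beta)(1-\gamma)}\Big)^2<1 .
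$$

Let $\mathcal K:=\operatorname{supp}(\mu)\setminus\{1\}$ and $t_0:=\min\mathcal K$. A pure-noise residual spreads its energy over the spectrum of $T$ according to $\mu$. By (4), a consistent residual must avoid the atom at 1. What matters is how many moments of $\mu$ it can still imitate.

**Definition.** The pair $(\beta,\gamma)$ is *$\ell$-maskable* if $\int p\,d\mu>0$ for every nonzero polynomial $p$ of degree at most $\ell$ that is nonnegative on $\mathcal K$. It is *$\ell$-exposed* if some such $p$ has $\int p\,d\mu<0$.

**Lemma 4.** *The pair is 1-maskable if and only if $\beta<(1+\sqrt\gamma)/2$. It is 2-maskable if $\beta<\beta_2(\gamma)$, and 2-exposed if $\beta>\beta_2(\gamma)$.*

*Proof:* Write $\beta=\sin^2\theta$ and $\gamma=\sin^2\phi$ with acute angles, so that $t_\pm=\cos^2(\theta\mp\phi)$. Always $t_0<\beta$. Hence 1-maskability means $\beta<t_+$. This is $2\theta-\pi/2<\phi$, or $2\beta-1<\sqrt\gamma$.

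For $\ell=2$, let $\Xi:=\int(t_+-t)(t-t_0)\,d\mu=(t_+-\beta)(\beta-t_0)-\sigma^2$. Substitution gives

$$
\Xi=\begin{cases}\beta\Big[\gamma(1-\beta)-\big(\sqrt{\beta(1-\gamma)}-\sqrt{\gamma(1-\beta)}\big)^2\Big],&\beta+\gamma\le1,\\[1mm](1-\gamma)\big[3\beta(1-\beta)-(1-\gamma)\big],&\beta+\gamma\ge1.\end{cases}
$$

The first expression has the sign of $4\gamma/(1+3\gamma)-\beta$. In the second case $\beta>1/2$, so the expression decreases in $\beta$. The two zero curves meet the line $\beta+\gamma=1$ at $(\beta,\gamma)=(2/3,1/3)$. Hence $\Xi$ has the sign of $\beta_2(\gamma)-\beta$, which proves the claim on exposure.

If $\Xi>0$, let $t':=\max(\beta,t_-)\in\mathcal K$, so that $t_0<t'<t_+$. Then

$$\int(t-t')(t-t_+)\,d\mu=\sigma^2+(t'-\beta)(t_+-\beta)>0.$$

Also $\int(t-t_0)(t-t')\,d\mu>0$: it equals $\sigma^2$ if $t'=\beta$, and $\int t(t-t_-)\,d\mu$ otherwise. The three Lagrange polynomials at $t_0,t',t_+$ therefore have positive integrals. Expanding any quadratic in them proves maskability. ∎

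### B. Low-Degree Lower Bound

**Theorem 2.** *Let $(\beta,\gamma)$ be $\ell$-maskable, with $\ell\ge2$. There is a law $\mathbb P_1$ of $(A,b)$ under which $A$ is exactly Gaussian and, with probability $1-o(1)$, some $\beta k$ sensors are consistent. Every polynomial $f$ of degree at most $D$ satisfies*

$$
|\mathbb E_1f-\mathbb E_0f|\le C\Delta^{1/4}\sqrt{\operatorname{Var}_0f},\qquad\Delta:=D^3\Big(\frac{m^2}{k^{\ell-1}}\Big)^{1/(\ell+1)},
$$

*provided that $\Delta\le1/C$. In particular, for $\beta<\beta_2(\gamma)$ the law is indistinguishable at every degree $D=o\big((k/m^2)^{1/9}\big)$.*

*Proof:* **Construction.** By convex separation, the vector of the first $\ell$ moments of $\mu$ is interior to the convex hull of $\{(t,\dots,t^\ell):t\in\mathcal K\}$. It is then interior to the hull of finitely many of these points. Surround the corresponding values of $t$ by disjoint intervals $I_1,\dots,I_G$ that avoid 1 and have no atom as an endpoint. Choose them so short that the moment vector is still interior to the hull of the conditional moment vectors of $\mu$ on $I_1,\dots,I_G$. Let $I_0$ be the rest of the real line. Every $I_a$ has positive mass.

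Given $(A,\Pi)$, let $N_a$ be the dimension of the spectral subspace of $T$ for $I_a$, and put $\bar\pi_a:=N_a/(N-n)$. Draw $\xi\sim\mathcal N(0,I_N)$ and write

$$
P^\perp\xi/\|P^\perp\xi\|=\sum_{a=0}^G\sqrt{\pi_a}\,w_a ,
$$

with unit vectors $w_a$ in these subspaces. The $w_a$ are uniform on their spheres. Independently of them, $\pi$ is Dirichlet with parameters $N_a/2$.

Let $\mathcal G$ be the event that $\bar\pi_a\ge\mu(I_a)/2$ for all $a$, and that some probability vector $\pi^*$ satisfies

$$
\pi^*_0=0,\qquad\sum_a(\pi^*_a-\bar\pi_a)\,w_a^TT^iw_a=0\quad(i=1,\dots,\ell).\tag{5}
$$

The numbers $\bar\pi_a$ converge in probability to $\mu(I_a)$, and the $w_a^TT^iw_a$ converge to the conditional moments. Hence $\Pr(\mathcal G)\to1$. On $\mathcal G$, replace $\pi$ by the solution $\pi^*$ of least norm. Off $\mathcal G$, leave $\pi$ unchanged. Finally, set

$$
r:=\sum_a\sqrt{\pi_a}\,w_a,\qquad b:=P\xi+\|P^\perp\xi\|\,r .
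$$

The law $\mathbb P_1$ results from taking $\Pi=\Pi_{\mathcal S}$, with $\mathcal S$ a uniformly random set of $\beta k$ sensors. By (4), $\mathcal S$ is consistent on $\mathcal G$.

**Reduction to the Grassmannian.** The construction commutes with the action of $O(N)$. If $\Pi$ is instead drawn uniformly from the Grassmannian of all rank-$\beta N$ projections, then $r$ is uniform on the sphere of $\operatorname{null}(A^T)$, and $(A,b)$ has law $\mathbb P_0$.

Assume $\mathbb E_0f=0$, and define $F(\Pi):=(\mathcal Lf)(\Pi):=\mathbb E[f(A,b)\mid\Pi]$. Then $F$ has mean zero on the Grassmannian, and $\mathbb E_1f=\mathbb E_{\mathcal S}F(\Pi_{\mathcal S})$.

Consider the conditional mean of a tensor product of $d$ columns of $[A\ b]$. It is equivariant in $\Pi$ and invariant under the stabilizer $O(\beta N)\times O(N-\beta N)$. By the first fundamental theorem of invariant theory [18], it is a fixed linear combination of tensor products of $\Pi$ and $I-\Pi$, placed along pairings of the $d$ indices. Hence $F$ is a polynomial of degree at most $D/2$ in $\Pi$.

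For $j\le\min(\beta,1-\beta)N$, the polynomials of degree at most $j$ on the Grassmannian decompose as $\bigoplus_{|\lambda|\le j}\mathcal H_\lambda$ over integer partitions $\lambda$. Here $\mathcal H_\lambda$ is the irreducible representation of $O(N)$ with diagram $2\lambda$, and it occurs exactly once in $L^2$ [17]. The hypothesis on $\Delta$ gives $D^3\le k/C$, so this applies to all $j\le D/2$.

Let $d_\lambda:=\dim\mathcal H_\lambda$. By Schur's lemma, $\mathcal L\mathcal L^*$ acts on $\mathcal H_\lambda$ as a scalar $\vartheta_\lambda^2$. The component $F_\lambda$ of $F$ thus has $L^2$ norm at most $\vartheta_\lambda\sqrt{\operatorname{Var}_0f}$.

**Summation.** Two estimates are proved in the Appendix (Lemmas 5 and 6). For $1\le j\le D/2$,

$$
\Theta_j:=\sum_{|\lambda|\le j}d_\lambda\vartheta_\lambda^2\le C^jN^{j/(\ell+1)},\tag{6}
$$

$$
|\mathbb E_{\mathcal S}\varphi(\Pi_{\mathcal S})|^2\le d_\lambda\big(Cj^{3/2}/\sqrt k\big)^j\|\varphi\|_{L^2}^2\qquad(\varphi\in\mathcal H_\lambda,\ |\lambda|=j).\tag{7}
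$$

There are at most $2^j$ partitions of $j$, so the Cauchy–Schwarz inequality gives

$$
\frac{|\mathbb E_1f|}{\sqrt{\operatorname{Var}_0f}}\le\sum_{1\le j\le D/2}\Big(\frac{Cj^{3/2}N^{1/(\ell+1)}}{\sqrt k}\Big)^{j/2}\le\sum_{j\ge1}\big(C\sqrt\Delta\big)^{j/2}.
$$

The last sum is $O(\Delta^{1/4})$. The final claim follows from Lemma 4. ∎

*Remark 3 (Noise).* The bound persists if the same independent Gaussian noise is added to $b$ under both laws. Averaging $f$ over that noise increases neither its degree nor its variance.

*Remark 4 (Block-sparse recovery).* RS is equivalent to recovering a vector with $(1-\beta)k$ nonzero blocks from $(1-\gamma)N$ Gaussian measurements [1]. As $\beta\to1$, identifiability takes two measurements per nonzero entry, and (t3) takes four. By Theorem 2, the for-all problem with $m\ll\sqrt k$ is low-degree hard below three.

### C. A Matching Test

**Theorem 3.** *Let $(\beta,\gamma)$ be $\ell$-exposed, with $\ell\ge2$, and let $k^{(\ell-2)/2}\log^2N=o(m)$. There is a polynomial-time test that answers "noise" with probability $1-o(1)$ under $\mathbb P_0$. With probability $1-o(1)$ over $A$, it answers "consistent" for every $b$ having $\beta k$ consistent sensors.*

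*Proof:* Take $p$ from the definition of exposure. After adding a small constant, $p$ is positive near $\mathcal K$ and still has $\int p\,d\mu<0$. By Lemma 7 of the Appendix, with probability $1-o(1)$ every eigenvalue of $T$ other than 1 is within $o(1)$ of $\mathcal K$, for all $\mathcal S$ at once. By (4), any consistent $\mathcal S$ then gives

$$
b^TP^\perp p(T)P^\perp b\ge0 .\tag{8}
$$

Introduce the traceless matrices

$$
Q:=P-\gamma I,\qquad S:=(\Pi-\beta I)/\sqrt{\beta(1-\beta)} .
$$

Their squares are affine in $Q$ and $S$, respectively. Therefore $P^\perp p(T)P^\perp=c_0I+\sum_Wc_WW$, where the coefficients are fixed and $W$ ranges over nonempty alternating words in $Q,S$ with at most $\ell$ letters $S$. Such words have limiting normalized trace zero by freeness. Hence $c_0=(1-\gamma)\int p\,d\mu<0$.

Lemma 8 of the Appendix supplies computable bounds $\Gamma_W(b)\ge\max_{\mathcal S}|b^TWb|$ that are $o(N)$ in probability under $\mathbb P_0$. Answer "noise" exactly when

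$$c_0\|b\|^2+\sum_W|c_W|\,\Gamma_W(b)<0.$$

This inequality holds with probability $1-o(1)$ under $\mathbb P_0$, and it contradicts (8) for every $\mathcal S$. ∎

*Remark 5 (Dependence on the block length).* Let $m=\lceil k^a\rceil$, where $a>0$ and $2a$ is not an integer, and put $\ell=\lfloor2a\rfloor+2$. Detection takes polynomial time if $(\beta,\gamma)$ is $\ell$-exposed, and is hard at degree $k^{\Omega(1)}$ if it is $\ell$-maskable. Only the borderline case of the moment problem is left out. By polynomial approximation, every $\beta>\gamma$ is $\ell$-exposed for large $\ell$.

## V. Conclusions

The guarantee of the convex relaxation is not the limit of efficient RS. For large constant blocks, and up to $m\ll\sqrt k$, the solver and the low-degree bound meet at $\beta=4\gamma/(1+3\gamma)$ whenever $\gamma\le1/3$. At higher rates the bound enters the identifiable region. The detection threshold is characterized at all rates and for polynomially growing blocks.

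Two recovery questions remain open. For $\gamma>1/3$, the curves $\beta_2(\gamma)$ and $4\gamma/(1+3\gamma)$ differ, although by less than $0.017$. For $m\gg\sqrt k$, Theorem 3 gives detection but not recovery. In addition, the constants of Theorem 1 are large, and no claim of practical efficiency is made.

## Appendix

Standard concentration inequalities for Gaussian space, the sphere and $SO(N)$ are used as stated in [21].

*Proof of Lemma 1:* Let $Z:=\sqrt mA$, and let $\tau\in(0,1)$ be small in terms of $\eta$.

**(a1).** Let $\chi\in[\sqrt m-1,\sqrt m]$ be the mean norm of a standard Gaussian vector in $\mathbb R^m$. For a unit $a\in\mathbb R^k$, the function

$$f_a(Z):=\max_{\|h\|=1}\sum_ia_i(\|Z_ih\|-\chi)$$

is 1-Lipschitz. Let $v$ have blocks $v_i$ of norm $|a_i|$. Then $f_a+\chi\sum_ia_i=\max\min v^TZh$, where the maximum is over $h$ and the blocks with $a_i>0$, and the minimum is over the other blocks.

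Compare the processes $v^TZh+\xi_0$ and $v^T\xi_1+h^T\xi_2$, with $\xi_0,\xi_1,\xi_2$ independent and standard Gaussian. Their covariances differ by $(1-v^Tv')(1-h^Th')\ge0$, which vanishes when $h=h'$. Gordon's comparison theorem [20] bounds the expected max-min of the first process by that of the second. Hence $\mathbb Ef_a\le\sqrt n$. This is a weighted form of the argument in [1].

Take a $\tau$-net of at most $(3/\tau)^k$ vectors $a$. Except with probability $(3/\tau)^ke^{-\tau^2N/2}$, all of them have $f_a\le\sqrt n+\tau\sqrt N$. Then every unit $h$ satisfies

$$
\Big(\frac1k\sum_i(\|A_ih\|-1)^2\Big)^{1/2}\le\frac{\sqrt\gamma+\tau}{1-\tau}+\frac1{\sqrt m}.
$$

Choosing $\tau$ small and then $m_0$ large proves (a1).

**(a2).** Fix $u$, and let $U$ be the $N\times k$ block-diagonal matrix with blocks $u_i$. A fixed unit vector $v$ has $|\|Pv\|^2-\gamma|\le\tau/2$ except with probability $2e^{-c\tau^2N}$. Use a $1/4$-net of size $9^k$ on the unit sphere of $\operatorname{range}(U)$. For large $m_0$, it shows that

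$$\mathcal A_u:=\{A:\ \|PU\|^2\le\gamma+\tau,\ \|A\|\le3\sqrt k\}$$

has probability at least $1/2$.

Put $K^2:=2+2\log(3/\tau)$. By Gaussian isoperimetry, except with probability $e^{-K^2N/2}$ there is $A'\in\mathcal A_u$ with $\|A-A'\|_F\le K\sqrt k$. Except with probability $e^{-N}$, this holds for all $u$ in a product of $k$ $\tau$-nets, which has at most $(3/\tau)^N$ elements.

At most $K^2/\tau^2$ singular values of $A-A'$ exceed $\tau\sqrt k$. So on a subspace of that codimension, unit vectors $h$ have $\|(A-A')h\|\le\tau\sqrt k$ and $\|Ah\|\le4\sqrt k$. For such $h$, the form $h^TH(u)h$ computed with $A'$ is at most $9\tau$. Replacing $A'$ by $A$ adds at most $7\tau$. Moving each $u_i$ by at most $\tau$ adds at most $32\tau$. Taking $\tau\le\eta/48$, the Courant–Fischer theorem gives (a2) with $L=\lceil K^2/\tau^2\rceil$. ∎

**Lemma 5.** *Estimate (6) holds.*

*Proof:* Let $\Pi$ be uniform. Let $\{\varphi_\alpha\}$ be an orthonormal basis of the polynomials of degree at most $j$, and put $\psi_\alpha:=\mathcal L^*\varphi_\alpha=\mathbb E[\varphi_\alpha(\Pi)\mid A,b]$. Then $\Theta_j=\sum_\alpha\mathbb E_0\psi_\alpha^2$. Given $P$, the triple $(A,P\xi,\|P^\perp\xi\|)$ is independent of $(\Pi,r)$. So $\psi_\alpha$ depends only on $(P,r)$. Define

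$$
\Psi(\Pi,P,r):=\sum_\alpha\varphi_\alpha(\Pi)\,\psi_\alpha(P,r).
$$

Write $\mathbb E$ for expectation under the construction. Write $\mathbb E'$ for expectation when $\pi$ is never replaced, in which case $\Pi$ is independent of $(P,r)$. Then

$$
\mathbb E\Psi=\Theta_j=\mathbb E'\Psi^2 .\tag{9}
$$

The pairs $(P,r)$ form one orbit of $O(N)$, so $\Psi$ has a version that is invariant everywhere. As a polynomial in $\Pi$, it is invariant under the stabilizer $O(n)\times O(N-n-1)$ of $(P,r)$. By the first fundamental theorem, it is a polynomial in the traces $\operatorname{tr}(\Pi E_1\cdots\Pi E_i)$, with each $E\in\{I,P^\perp,rr^T\}$ and at most $j$ factors $\Pi$ per monomial. Since $\Pi^2=\Pi$, it is a polynomial in the quantities $\operatorname{tr}T^i$ and $r^TT^ir$, and the exponents $i$ sum to at most $j$ in each monomial.

Condition on $(P,\Pi,w_0,\dots,w_G)$, which has the same law under $\mathbb E$ and $\mathbb E'$, and suppose that $\mathcal G$ holds. Since $r^TT^ir=\sum_a\pi_aw_a^TT^iw_a$, the function $\Psi$ is a polynomial of degree at most $j$ in $(\pi_1,\dots,\pi_G)$.

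Consider the cube of half-side $N^{-1/2}$ centered at $\bar\pi$. By Stirling's formula, the Dirichlet density on it is at least a constant times the uniform density of the cube. Expanding in products of Legendre polynomials therefore gives

$$
\max_{\rm cube}|\Psi|\le C(j+1)^G\,\big(\mathbb E'[\Psi^2\mid P,\Pi,w]\big)^{1/2}.
$$

On the line $\bar\pi+t(\pi^*-\bar\pi)$, equation (5) makes $r^TT^ir$ constant for $i\le\ell$. Hence $\Psi$ has degree at most $j/(\ell+1)$ in $t$. The segment $|t|\le N^{-1/2}$ lies in the cube. Chebyshev's bound on the growth of polynomials outside an interval yields

$$
|\Psi(\pi^*)|\le(2\sqrt N)^{j/(\ell+1)}\max_{\rm cube}|\Psi| .
$$

Off $\mathcal G$, the two conditional laws coincide. Taking expectations and using (9),

$$\Theta_j\le C(j+1)^G(2\sqrt N)^{j/(\ell+1)}\sqrt{\Theta_j},$$

which implies (6). ∎

**Lemma 6.** *Estimate (7) holds.*

*Proof:* Let $\mathcal V_\lambda\subset(\mathbb R^N)^{\otimes2j}$ consist of the traceless tensors of symmetry type $2\lambda$. It is a direct sum of copies of $\mathcal H_\lambda$ [18]. Let $v(\Pi)$ be the projection of $S^{\otimes j}$ onto $\mathcal V_\lambda$. Its norm does not depend on $\Pi$, and is shown below to be positive.

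By Schur's lemma, the reproducing kernel of $\mathcal H_\lambda$ is $d_\lambda\langle v(\Pi),v(\Pi')\rangle/\|v\|^2$. For $\varphi$ of unit norm and independent sets $\mathcal S,\mathcal S'$, it follows that

$$
|\mathbb E_{\mathcal S}\varphi|^2\le d_\lambda\frac{\|\mathbb E_{\mathcal S}v\|^2}{\|v\|^2}\le d_\lambda\frac{\|\mathbb E_{\mathcal S}S^{\otimes j}\|^2}{\|v\|^2}=d_\lambda\frac{\mathbb E(\operatorname{tr}SS')^j}{\|v\|^2}.\tag{10}
$$

Here $\operatorname{tr}SS'=m(|\mathcal S\cap\mathcal S'|-\beta^2k)/(\beta(1-\beta))$. By Hoeffding's inequality for sampling without replacement, its $j$-th moment is at most $(Cm\sqrt{kj})^j$.

To bound $\|v\|$ from below, take $\Pi$ diagonal and put $M:=\lfloor\min(\beta,1-\beta)N/j\rfloor$. Choose diagonal matrices $S_1,\dots,S_j$ with disjoint supports, each having $M$ entries $+1$ in the range of $\Pi$ and $M$ entries $-1$ in its null space. The tensor $\tau:=S_1\otimes\cdots\otimes S_j$ is traceless. Moreover, $\|\tau\|^2=(2M)^j$ and $\langle S^{\otimes j},\tau\rangle\ge(2M)^j$.

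Let $\chi$ be the character of the symmetric group indexed by $2\lambda$, and let $\chi_0$ be its degree. The projection of $\tau$ onto $\mathcal V_\lambda$ is

$$\tau_\lambda=\frac{\chi_0}{(2j)!}\sum_\sigma\chi(\sigma)\,\sigma\tau.$$

Because the supports are disjoint, $\langle S^{\otimes j},\sigma\tau\rangle$ vanishes unless $\sigma$ preserves the pairing of the $2j$ positions, in which case it equals $\langle S^{\otimes j},\tau\rangle$. The average of $\chi$ over this subgroup, of order $2^jj!$, is 1 [19, Sec. VII.2]. Similarly, $\langle\tau,\sigma\tau\rangle$ vanishes except for the $2^j$ permutations that fix each pair. Thus

$$
\langle S^{\otimes j},\tau_\lambda\rangle\ge\frac{\chi_02^jj!}{(2j)!}(2M)^j,\qquad\|\tau_\lambda\|^2=\langle\tau,\tau_\lambda\rangle\le\frac{\chi_0^22^j}{(2j)!}(2M)^j .
$$

Consequently $\|v\|^2\ge4^jM^j/\binom{2j}j\ge M^j\ge(cN/j)^j$. Substitution in (10) proves (7). ∎

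**Lemma 7.** *If $m\to\infty$, then with probability $1-o(1)$, for all $\mathcal S$ of size $\beta k$, every eigenvalue $t\ne1$ of $T$ is within $o(1)$ of $\mathcal K$.*

*Proof:* Use the angles $\theta,\phi$ of Lemma 4, and apply (a1) with $\eta\to0$ slowly. For nonzero $v\in\operatorname{range}(A)$, the vector $(\|v_i\|)_i$ makes an angle at most $\phi+o(1)$ with the all-ones vector. The latter makes the angle $\theta$ with the vectors supported off $\mathcal S$. Hence $\|\Pi v\|=\|v\|\sin\psi$ for some $\psi\in[0,\pi/2]$ with $|\psi-\theta|\le\phi+o(1)$.

If $Tr=tr$ with $0<t<1$, the nonzero vector $v:=P\Pi r=\Pi r-tr$ has $\|\Pi v\|^2=(1-t)\|v\|^2$. So $t=\cos^2\psi\le t_++o(1)$. If $\beta+\gamma\le1$, it also follows that $t\ge t_--o(1)$, and in that case $0\in\mathcal K$.

If $\beta+\gamma>1$, apply the angle bound to $\operatorname{null}(A^T)$, which is distributed as the range of a Gaussian matrix of rate $1-\gamma$. Every unit $r$ in it has $\|\Pi r\|^2\ge\sin^2(\theta+\phi-\pi/2)-o(1)=t_--o(1)$. ∎

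**Lemma 8.** *Let $W$ be a nonempty alternating word in $Q,S$ with at most $\ell$ letters $S$, where $\ell\ge2$, and let $k^{\ell/2}\log^2N=o(N)$. There is a polynomial-time computable $\Gamma_W(b)$ that is $o(N)$ in probability under $\mathbb P_0$. With probability $1-o(1)$ over $A$, it satisfies $\Gamma_W(b)\ge\max_{\mathcal S}|b^TWb|$ for all $b$.*

*Proof:* The certificate uses the Cauchy–Schwarz device known from refuting random constraint systems [13].

**Expansion.** Discrete cosines give traceless diagonal matrices $F_1,\dots,F_{k-1}$, constant on blocks, with $\operatorname{tr}F_cF_{c'}=N\delta_{cc'}$ and $\|F_c\|\le\sqrt2$. Every $S$ equals $\sum_cz_cF_c$ with $\|z\|=1$.

If $W$ has $2j+1$ letters $S$, write $W=X^TSY$, and set $E_c:=F_c$ for $c\le K:=k-1$. If it has $2j$, write $W=X^TQY$, and set $E_1:=Q$ and $K:=1$. In both cases $X$ and $Y$ have $j$ letters $S$ each.

Expanding these letters gives $X=\sum_\alpha x_\alpha X_\alpha$ and $Y=\sum_\alpha x_\alpha Y_\alpha$, where $x=z^{\otimes j}$ is a unit vector of dimension $d=(k-1)^j$. All $X_\alpha,Y_\alpha$ have bounded norm. Put $\Lambda:=\log N$ and $\varrho:=d\sqrt K/N=o(\Lambda^{-2})$.

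Consider a product of bounded length of copies of $Q$ and deterministic matrices of bounded norm. Its expected trace is within $O(1)$ of the value predicted by freeness [22], and its fluctuations are sub-Gaussian of order one [21]. With probability $1-o(1)$, the polynomially many traces used below are thus within $\Lambda$ of their free values. Fix such an $A$. Free values vanish on alternating products of traceless factors, so $|\operatorname{tr}W|\le d\sqrt K\Lambda=o(N)$ for all $\mathcal S$.

**Certificate.** Define the $d\times d$ matrices

$$M_c(\xi,\xi'):=\big[\xi^TX_\alpha^TE_cY_{\alpha'}\xi'/N\big]_{\alpha,\alpha'}.$$

Let $\mathcal M(b)$ be the degree-four Hermite component in $b$ of $\sum_cM_c(b,b)\otimes M_c(b,b)$. For symmetric $B$, the polynomial $(b^TBb-\operatorname{tr}B)^2$ equals its degree-four Hermite component plus $4\|Bb\|^2-2\|B\|_F^2$. Apply this to the symmetric part $B_c$ of $X^TE_cY$ to get

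$$
(b^TWb-\operatorname{tr}W)^2\le\sum_c(b^TB_cb-\operatorname{tr}B_c)^2\le N^2\|\mathcal M(b)\|+CK\|b\|^2 .
$$

Hence

$$\Gamma_W(b):=d\sqrt K\Lambda+\big(N^2\|\mathcal M(b)\|+CK\|b\|^2\big)^{1/2}$$

is a valid bound. Since $K=o(N)$, it remains to prove that $\mathbb E\|\mathcal M(b)\|\to0$ for Gaussian $b$.

**Norm bound.** For independent standard Gaussian vectors $\xi_1,\dots,\xi_4$, let

$$\mathcal M':=\sum_cM_c(\xi_1,\xi_2)\otimes M_c(\xi_3,\xi_4).$$

Then $\mathcal M(b)=16\,\mathbb E[\mathcal M'\mid\xi_1+\dots+\xi_4=2b]$, so it suffices to bound $\mathbb E\|\mathcal M'\|$. By the iterated noncommutative Khintchine inequality [23], this is at most $C\Lambda^2$ times the largest norm of a flattening of the coefficient array. A flattening assigns each of the four Gaussian indices to the rows or to the columns.

Each flattening is a sum over $c$ of Kronecker products of two flattenings of $M_c$. The latter are of three kinds.

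- The two Gaussian indices are separated. The result is a $d\times d$ array of blocks of norm $O(1/N)$, so its norm is $O(d/N)$.
- Both go to the columns. Call the result $R_c$.
- Both go to the rows. The result is $\tilde R_c^T$, where $\tilde R_c$ is $R_c$ with $X$ and $Y$ exchanged.

The entries of $R_cR_{c'}^T$ are

$$
N^{-2}\sum_{\alpha'}\operatorname{tr}\big(X_\alpha^TE_cY_{\alpha'}Y_{\alpha'}^TE_{c'}X_{\alpha''}\big).
$$

For $c=c'$, this matrix is dominated by $CdN^{-2}[\operatorname{tr}X_\alpha^TX_{\alpha''}]$. The free value of the bracketed matrix is a multiple of the identity of order $N$, and its error has norm at most $d\Lambda$. So $\|R_cR_c^T\|\le Cd/N$.

For $c\ne c'$, the word has an odd number of letters $S$, so $X$ and $Y$ are each empty or begin with $Q$. The product $Y_{\alpha'}Y_{\alpha'}^T$ is a combination of $I$ and alternating products of traceless factors that begin and end with $Q$. Also $F_cF_{c'}$ is traceless. Every free value therefore vanishes, and $\|R_cR_{c'}^T\|\le d^2\Lambda/N^2$.

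Summing over $c'$ shows that the vertical stack of the $R_c$ has squared norm $O(\varrho)$. The same holds for the $\tilde R_c$. Factoring each sum over $c$ as a horizontal stack times a vertical stack bounds the flattenings as follows:

- two separated factors give $O(Kd^2/N^2)=O(\varrho^2)$;
- one separated factor with $R_c$ or $\tilde R_c^T$ gives $O(\varrho^{3/2})$;
- $R_c$ with $\tilde R_c^T$ gives $O(\varrho)$.

Finally,

$$\Big\|\sum_cR_c\otimes R_c\Big\|^2\le\sum_{c,c'}\|R_cR_{c'}^T\|^2\le C\varrho^2+\varrho^4\Lambda^2,$$

and likewise for $\tilde R_c$. Therefore $\mathbb E\|\mathcal M(b)\|\le C\varrho\Lambda^2\to0$. ∎

## References

[1] V. Kekatos and G. B. Giannakis, "From sparse signals to sparse residuals for robust sensing," *IEEE Trans. Signal Process.*, 2011; arXiv:1011.0450.

[2] M. Stojnic, "Block-length dependent thresholds in block-sparse compressed sensing," arXiv:0907.3679.

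[3] D. L. Donoho, I. Johnstone, and A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," *IEEE Trans. Inf. Theory*, 2013.

[4] S. Karmalkar, A. R. Klivans, and P. K. Kothari, "List-decodable linear regression," arXiv:1905.05679.

[5] A. Das, A. Jain, W. Kong, and R. Sen, "Efficient list-decodable regression using batches," arXiv:2211.12743.

[6] I. Diakonikolas, D. M. Kane, S. Karmalkar, S. Liu, and T. Pittas, "Batch list-decodable linear regression via higher moments," arXiv:2503.09802.

[7] I. Diakonikolas, D. M. Kane, A. Pensia, T. Pittas, and A. Stewart, "Statistical query lower bounds for list-decodable linear regression," *NeurIPS*, 2021.

[8] I. Diakonikolas, C. Gao, D. M. Kane, A. Pensia, and D. Xie, "Robust regression with adaptive contamination in response: Optimal rates and computational barriers," arXiv:2604.04228.

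[9] A. S. Bandeira, D. Kunisky, and A. S. Wein, "Computational hardness of certifying bounds on constrained PCA problems," *ITCS*, 2020.

[10] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," *FOCS*, 2017.

[11] J. Banks, S. Mohanty, and P. Raghavendra, "Local statistics, semidefinite programming, and community detection," *SODA*, 2021.

[12] D. Kunisky, C. Moore, and A. S. Wein, "Tensor cumulants for statistical inference on invariant distributions," *FOCS*, 2024.

[13] S. R. Allen, R. O'Donnell, and D. Witmer, "How to refute a random CSP," *FOCS*, 2015.

[14] D. Kunisky, A. S. Wein, and A. S. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636.

[15] H. Jia and A. Vijayaraghavan, "Low-degree method fails to predict robust subspace recovery," arXiv:2603.02594.

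[16] B. Collins, "Product of random projections, Jacobi ensembles and universality problems arising from free probability," *Probab. Theory Relat. Fields*, 2005.

[17] A. T. James and A. G. Constantine, "Generalized Jacobi polynomials as spherical functions of the Grassmann manifold," *Proc. London Math. Soc.*, 1974.

[18] R. Goodman and N. R. Wallach, *Symmetry, Representations, and Invariants*. Springer, 2009.

[19] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. Oxford Univ. Press, 1995.

[20] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, 1985.

[21] M. Ledoux, *The Concentration of Measure Phenomenon*. Amer. Math. Soc., 2001.

[22] B. Collins and P. Śniady, "Integration with respect to the Haar measure on unitary, orthogonal and symplectic group," *Commun. Math. Phys.*, 2006.

[23] A. S. Bandeira, K. Lucca, P. Nizić-Nikolac, and R. van Handel, "Matrix chaos inequalities and chaos of combinatorial type," *STOC*, 2025.
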